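# Vertex Sparsifiers for Matchings with Bounded Weights, and Distributed Data Association with Polynomial-Size Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—A region of a sensor network affects the association probabilities elsewhere only through the $k$ events that it shares with other regions. An exact table of this effect has $2^k$ entries, and the neighborhoods used by correlation decay can be as large as the region itself. We prove that the effect has a small approximate description. Every graph with $k$ terminals and edge weights at most $\lambda\ge1$ has an induced subgraph on $O(\lambda^{13}k^{14}\epsilon^{-6})$ vertices which, with suitable vertex weights, reproduces its normalized matching partition function within $e^{\pm\epsilon}$ after the deletion of any subset of terminals. The bound depends on neither the size nor the degree of the graph, and the subgraph can be found in randomized time polynomial in the input length, $\lambda$ and $1/\epsilon$. For single-scan data association this gives a deterministic distributed algorithm in which each cluster of sensors broadcasts one message, of size polynomial in $k$, $\lambda$, $1/\epsilon$ and the number of clusters, apart from an additive $O(k\log\log n)$ bits for a graph with $n$ vertices. Local computation is polynomial only in the randomized version.**

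## I. Introduction

In joint probabilistic data association (JPDA), the posterior over the ways of explaining measurements by events is a distribution on the matchings of a weighted graph [1]. A sensor network holds this graph in pieces. Any distributed algorithm therefore has to answer one question: how much must one part of the network tell the rest?

Suppose that a region shares $k$ events with the rest of the network. Exact methods based on dynamic programming [2] pass a table with an entry for each subset of these events. Belief propagation passes one number per link, but its output is not exact on graphs with cycles [3].

Oh [4] obtained guaranteed accuracy from the correlation decay theorem of Bayati et al. [5], by letting each sensor collect all measurements within a certain radius. If the graph has maximum degree $\Delta$ and edge weights at most $\lambda$, correlations decay over a length of order $\sqrt{\lambda\Delta}$. Even at constant accuracy, a ball of that radius may contain $\Delta^{\Omega(\sqrt{\lambda\Delta})}$ vertices. This approach gives polynomial messages when $\lambda$ and $\Delta$ are both constant.

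For centralized computation, the degree is no longer the obstacle it was. Randomized algorithms run in time polynomial in the graph size and $\lambda$ [6], [7]. Yin and Zhang [8] recently gave a deterministic quasi-polynomial algorithm for all graphs at fixed activity. These algorithms have access to the whole graph. Locality has also been proved for typical data from a one-dimensional model [9], which does not bound messages for arbitrary data.

In this paper, we show that polynomial messages suffice at every degree. Any region can be replaced by a subset of its own events and measurements, of size polynomial in $k$, $\lambda$ and $1/\epsilon$. The discarded part is accounted for by raising the clutter intensity at the retained measurements and the miss weights of the retained events. The replacement changes every outside probability by a factor of at most $e^{\pm2\epsilon}$, whatever the outside data are. The theorem holds for all graphs, bipartite or not.

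In the language of graph algorithms, this is a *vertex sparsifier* for the monomer-dimer model. Such objects were introduced for cuts and flows [10], and polynomial size bounds for cuts were obtained by matroid methods [11]. For matchings, known constructions preserve the existence of a matching [12] or the size of a largest one [13]. For spanning trees the Schur complement is an exact summary, and determinants make this possible. We know of no earlier polynomial bound for counting matchings in graphs of unbounded degree.

Our construction removes vertices at random so that the function to be preserved is nearly a martingale. Li and Schild [14] used this plan to sparsify Laplacians by deletion and contraction. We also use Godsil's path tree [15] and the description of correlations by alternating paths [16], [17]. Three further steps are needed here:

1. One hitting probability bounds the influence of all $2^k$ terminal sets on a vertex.
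2. Removing vertices along an alternating walk makes the variances telescope, however long the walk is.
3. An influential vertex is protected by replacing its rare removal with a more frequent small increase of its weight.

Section II defines the model and its summaries. Section III develops the estimates on correlations, and Section IV proves the main theorem. Section V gives the distributed algorithm, and Section VI gives lower bounds. The longer proofs are in the Appendix.

## II. Data Association

We use the single-scan model of [4]. Each event is detected with probability $p_{\rm d}\in(0,1)$ and produces at most one measurement. False alarms arrive at rate $\lambda_{\rm f}>0$ per unit volume. Join a measurement $u$ to an event $v$ when their likelihood $L_{uv}$ is positive. The posterior probability of a matching is then proportional to the product of its edge weights
$$w_{uv}=\frac{p_{\rm d}L_{uv}}{\lambda_{\rm f}(1-p_{\rm d})}.$$
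Our only assumption is that these weights are at most some $\lambda\ge1$. We need no lower bound on the likelihoods and no bound on the degree.

A *scene* is a finite simple graph $G$ with edge weights $0<w_e\le\lambda$ and vertex weights $z_v\ge1$. A data association graph is a scene with $z\equiv1$. Write $G-S$ for the scene with the vertex set $S$ deleted, and let
$$Z(G)=\sum_{M}\ \prod_{e\in M}w_e\prod_{v\text{ not covered by }M}z_v,$$
where the sum is over matchings. Normalizing the terms gives a random matching. The probability that $v$ is unmatched and the association probability of an edge $uv$ are
$$p_v=\frac{z_vZ(G-v)}{Z(G)},\qquad \beta_{uv}=\frac{w_{uv}Z(G-u-v)}{Z(G)}.$$
A superscript, as in $p_u^{G-v}$, names the scene when necessary.

Replacing $w_{uv}$ by $w_{uv}/(z_uz_v)\le\lambda$ and $z$ by $1$ changes no probability. We call this *normalizing* the scene.

Fix a set $T$ of $k\ge1$ *terminals*. For $S\subseteq T$, put
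$$F_G(S)=Z(G-S)/Z(G).$$

*Definition 1:* An *$\epsilon$-summary* of $(G,T)$ is an induced subgraph $H\supseteq T$, with the same edge weights and with vertex weights at least those of $G$, such that
$$|\log F_H(S)-\log F_G(S)|\le\epsilon\qquad\text{for all }S\subseteq T.$$

A vertex weight $z_v$ is equivalent to weight $1$ together with a new pendant edge of weight $z_v-1$. We use this form for terminals when graphs are glued together.

*Lemma 1:* Let $O$ be a graph with arbitrary positive weights that shares only terminals, and no edges, with $G$. Replacing $G$ by an $\epsilon$-summary in $O\cup G$ changes the probability of any property of the matching on $O$ by a factor within $e^{\pm2\epsilon}$.

*Proof:* Group the matchings by the set $S$ of terminals covered by edges of $O$. The probability is a ratio of two sums $\sum_Sc(S)F_G(S)$, whose coefficients are nonnegative and do not depend on $G$. Each sum changes by a factor within $e^{\pm\epsilon}$. ∎

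## III. Correlation Decay

The *walk* from $v$ in $G$ is defined recursively. It stops at $v$ with probability $p_v$. With probability $\beta_{vu}$, it moves to $u$ and continues as the walk from $u$ in $G-v$. Its trajectory is a self-avoiding path. Let $h_v$ be the probability that this path meets $T$.

For $S\subseteq T$, define
$$R_v(S)=\frac{F_{G-v}(S)}{F_G(S)}=\frac{p_v^{G-S}}{p_v^{G}}\quad(v\notin S),\qquad R_v(S)=0\quad(v\in S).$$
Splitting matchings according to the partner of $v\notin T$ gives
$$\frac1{R_v}=p_v+\sum_u\beta_{vu}R_u^{G-v},\qquad h_v=\sum_u\beta_{vu}h_u^{G-v}. \tag{1}$$

The walk, $h$ and $R$ are unchanged by normalization, so we take $z\equiv1$ in the rest of this section. For a path $P$ starting at $v$, let $w(P)$ be the product of its edge weights. Let $w_P$ be the weight of its last edge, and let $P^-$ be $P$ without its last vertex. Put
$$g(P)=\sqrt{w(P)}\;Z(G-P)/Z(G).$$
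The transition probabilities telescope, giving
$$\Pr(\text{the walk is }P)=\frac{g(P)^2}{p_v},\qquad \Pr(\text{the walk begins with }P)=\frac{\sqrt{w_P}\,g(P^-)g(P)}{p_v}. \tag{2}$$
The second formula is for paths with at least one edge.

*Lemma 2:* Let $G$ have $n$ vertices, and let $\ell_v$ be the expected number of vertices on the walk from $v$. Then
$$\text{(a) }\sum_vp_vh_v\le k,\qquad \text{(b) }\sum_vp_v\ell_v\ge\frac n{1+\lambda},\qquad \text{(c) }\ell_v\le2\sqrt{\lambda n}.$$

*Proof:* Superimpose two independent random matchings. The components are paths, possibly single vertices, and cycles, where a doubled edge counts as a cycle.

A given single vertex $P$ is a component with probability $g(P)^2$. A given longer path is a component with probability $2g(P)^2$, and it has two orientations. By (2), the sum in (a) is therefore the expected number of path components that meet $T$. This is at most $k$.

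In the same way, the sum in (b) is the expected number of vertices in path components. A vertex $x$ lies in one whenever it is unmatched in the first matching, which has probability $p_x$. If $x$ lies on a cycle, the cycle consists of an edge $xu$ of the first matching, a path $P$ from $u$ in $G-x$, and a closing edge of weight at most $\lambda$. The probability of this is at most
$$\lambda p_x^2\sum_uw_{xu}\sum_{P\text{ from }u}g^{G-x}(P)^2=\lambda p_x^2\sum_uw_{xu}p_u^{G-x}\le\lambda p_x.$$
Since $\max(p_x,1-\lambda p_x)\ge1/(1+\lambda)$, (b) follows.

Part (c) is the two-step estimate underlying [5]. Let $W=\sum_uw_{vu}$ and $s=\sum_uw_{vu}p_u^{G-v}$, so that $p_v=1/(1+s)$. The walk stops at $v$ or at the next vertex with probability
$$\frac{1+\sum_uw_{vu}(p_u^{G-v})^2}{1+s}\ge\max\Big(\frac1{1+s},\frac{1+s}{1+W}\Big)\ge\frac1{\sqrt{1+W}}\ge\frac1{\sqrt{\lambda n}},$$
by the Cauchy–Schwarz inequality. The same bound holds at every later stage of the walk. ∎

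The next lemma bounds the effect of every terminal set by a quantity computed in $G$ alone. It needs no monotonicity, which is why non-bipartite graphs are covered.

*Lemma 3:* Let $\Lambda=2+\lambda k$. For every vertex $v$ and every $S\subseteq T$,
$$|R_v(S)-1|\le\Lambda h_v.$$

*Proof:* If $v\in S$, the left side is $1$ and $h_v=1$. Assume $v\notin S$. On functions of the self-avoiding paths from $v$, define
$$(Bf)(P)=\sum_u\sqrt{w_{Pu}}\,f(Pu)-\sqrt{w_P}\,f(P^-),$$
where $Pu$ ranges over the one-step extensions of $P$. The last term is omitted for the one-vertex path. The operator $B$ is skew-symmetric.

Expand $Z(G-P^-)$ according to the partner of the last vertex of $P$. This gives $(I+B)g=e$, where $e$ is the indicator of the one-vertex path.

Let $g'$ be the corresponding function for $G-S$, extended by zero to paths that meet $S$. Let $\mathcal H$ be the set of paths that meet $S$ exactly in their last vertex. Then $D=g-g'$ satisfies
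$$(I+B)D=b,\qquad b(P)=\sqrt{w_P}\,g'(P^-)\,\mathbf 1_{\mathcal H}(P)\ge0.$$
Put $J=\langle b,g\rangle$. Since $B$ is skew-symmetric and $g'$ vanishes on $\mathcal H$, we have $\|D\|^2=\langle b,D\rangle=J$.

Let $\tilde g$ be $g$ with its sign reversed on paths with an odd number of edges. Then $(I-B)\tilde g=e$, and so
$$|p_v^G-p_v^{G-S}|=|\langle e,D\rangle|=|\langle\tilde g,(I+B)D\rangle|=|\langle\tilde g,b\rangle|\le J.$$

It remains to bound $J$. Substituting $g'=g-D$ gives
$$J=\sum_{P\in\mathcal H}\sqrt{w_P}\,g(P^-)g(P)-\sum_{P\in\mathcal H}\sqrt{w_P}\,D(P^-)g(P).$$
By (2), the first sum is at most $p_vh_v$, and so is $\sum_{\mathcal H}g(P)^2$. Each path has at most $k$ one-step extensions in $\mathcal H$, so $\sum_{\mathcal H}w_PD(P^-)^2\le\lambda kJ$. Hence
$$J\le p_vh_v+\sqrt{\lambda kJ\,p_vh_v}\le p_vh_v+\tfrac12J+\tfrac12\lambda k\,p_vh_v.$$
Thus $J\le\Lambda p_vh_v$. Dividing by $p_v$ finishes the proof. ∎

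## IV. A Sparsification Algorithm for Data Association

*Theorem 1:* Let $G$ be a scene with edge weights at most $\lambda$ and with $k$ terminals, and let $0<\epsilon\le1$. Then $G$ has an $\epsilon$-summary with
$$O(\lambda^{13}k^{14}\epsilon^{-6})$$
vertices, where the implied constant is absolute. For rational weights, a randomized algorithm finds one with probability at least $2/3$, in time polynomial in the input length, $\lambda$ and $1/\epsilon$.

The basic move is to draw the partner of a vertex $x$ from the posterior and delete both. By (1), this leaves $F_G(S)$ unchanged in expectation for every $S$.

Two difficulties arise. First, the variances of many such moves add up, and Lemma 3 does not make their sum small in dense graphs. We therefore let the walk choose the next vertex to treat. The successive changes are then controlled by the increments of one bounded process.

Second, the partner $u$ may be too influential to delete. In that case we *boost* it. For $0<\eta<1$, let $G^{u,\eta}$ be obtained by raising $z_u$ until the partition function equals $Z(G)/(1-\eta)$. Since $Z$ is affine in $z_u$,
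$$F_{G^{u,\eta}}(S)=F_G(S)\,\big(1+\eta(R_u(S)-1)\big). \tag{3}$$
A boost has an $\eta$ fraction of the effect of a deletion, so we perform it $1/\eta$ times as often.

Set
$$\theta=12k/\epsilon,\qquad n_0=276480^4\,(\theta\Lambda)^6k^2\lambda^7 .$$
The algorithm works in rounds. For a round that starts with $n>n_0$ vertices, set
$$\tau_0=\frac{144k\lambda^{3/2}}{\sqrt n},\qquad \tau=\sqrt{\frac{\tau_0}{\theta\Lambda}},\qquad \delta=\Lambda\tau .$$
Since $n>n_0$, we have $\theta\delta\le1/60$. It follows that $\tau_0=\theta\delta\tau\le\tau<1$ and $\Lambda\tau_0=\theta\delta^2$.

During a round, labels are assigned in the current scene by any rule with the following properties. The slack in them allows the use of estimates.

- A vertex $x$ may be labeled *quiet* only if $h_x\le\tau_0$, and must be if $h_x\le\tau_0/2$.
- A neighbor $u$ of $x$ may be labeled *light* only if $h_u^{G-x}\le\tau$, and must be if $h_u^{G-x}\le\tau/2$. The other neighbors are *heavy*.
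- Each heavy $u$ receives a number $\eta_u$ with $\tau/16\le\eta_uh_u^{G-x}\le\tau/4$. In particular $\eta_u<1/2$.

Terminals are never quiet or light, so they are never deleted.

**Algorithm 1** One Round

1. Draw a vertex $x$ with probability $p_x/\Pi$, where $\Pi=\sum_vp_v$.
2. While $x$ is quiet, draw one of the following outcomes with probability proportional to its weight.
   - *Miss*, with weight $p_x$. Return $G-x$.
   - *Heavy neighbor $u$*, with weight $\beta_{xu}/\eta_u$. Return $(G-x)^{u,\eta_u}$.
   - *Light neighbor $u$*, with weight $\beta_{xu}$. Take one step of the walk from $u$ in $G-x$, and then set $G\leftarrow G-x-u$. If the walk stopped, return $G$. Otherwise let $x$ be the vertex it reached.
3. Return $G$.

**Algorithm 2** Sparsification

Repeat Algorithm 1 until at most $n_0$ vertices remain.

The next two lemmas bound the error and the progress of one round. They are proved in Appendices A and B. In both, $G'$ is the output of a round started from a scene $G$ with $n>n_0$ vertices.

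*Lemma 4:* For every $S\subseteq T$ and both choices of sign,
$$\mathbb E\big[(F_{G'}(S)/F_G(S))^{\pm\theta}\big]\le1+\frac{1440\,\theta^2\Lambda^2\tau k}{\Pi}.$$

*Lemma 5:* The expected number of vertices deleted in the round is at least $n/(4\lambda\Pi)$.

*Proof of Theorem 1:* Define a concave increasing function by
$$\psi(n)=k\big(1-(n_0/n)^{1/4}\big)\ \ (n\ge n_0),\qquad \psi(n)=\tfrac k4(n/n_0-1)\ \ (0\le n\le n_0).$$
It takes values in $[-k/4,k]$. The parameters were chosen so that, for $n>n_0$,
$$\psi'(n)=\tfrac k4n_0^{1/4}n^{-5/4}=5760\,\theta^2\Lambda^2\tau k\lambda/n. \tag{4}$$

Let $H$ be the current scene of Algorithm 2. Put $E_S=\log(F_H(S)/F_G(S))$ and
$$\Phi=\log\sum_{S\subseteq T}\cosh(\theta E_S)+\psi(|H|).$$
By Lemma 4 and Jensen's inequality, one round increases the first term by at most $1440\,\theta^2\Lambda^2\tau k/\Pi$ in expectation. By concavity and Lemma 5, it decreases the second term by at least $\psi'(n)\,n/(4\lambda\Pi)$ in expectation. These two amounts are equal by (4). So $\Phi$ is a supermartingale, and it is bounded below.

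Since $\Pi\le n$, Lemma 5 also shows that a round deletes a vertex with probability at least $1/(4\lambda n)$. The expected number of rounds is therefore at most $4\lambda|G|^2$.

Initially $\Phi\le k\log2+k$. At termination, $\Phi\ge\theta\max_S|E_S|-\log2-k/4$. Hence
$$\mathbb E\max_S|E_S|\le3k/\theta=\epsilon/4. \tag{5}$$
The output is an $\epsilon$-summary with probability at least $3/4$. Since $\Lambda\le3\lambda k$, we have $n_0=O(\lambda^{13}k^{14}\epsilon^{-6})$. Appendix C gives the polynomial-time implementation. ∎

## V. A Distributed Data Association Algorithm for Sensor Networks

Partition the sensors into $m$ clusters. Let $G_i$ consist of the measurements of cluster $i$, the events adjacent to them, and the edges between the two. Let $T_i$ be the set of events of $G_i$ that also occur in another cluster. We assume that each cluster knows $T_i$, that the shared events carry a common numbering, and that $|T_i|\le k$.

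**Algorithm 3** Distributed Data Association (at cluster $i$)

1. Compute a summary $H_i$ of $(G_i,T_i)$ with accuracy $\epsilon'=\epsilon/(20m)$.
2. Round its weights as in the proof below, and broadcast it.
3. Glue $G_i$ and the received summaries along the shared events.
4. Output the association probabilities of the edges of $G_i$ in the glued scene.

*Theorem 2:* Suppose that the data association graph has $n$ vertices and rational edge weights at most $\lambda$. Algorithm 3 can be run deterministically so that, for all data, every output satisfies
$$e^{-\epsilon}\le\hat\beta_{uv}/\beta_{uv}\le e^{\epsilon}.$$
Each cluster broadcasts one message. The message describes a scene with $O(\lambda^{13}k^{14}m^6\epsilon^{-6})$ vertices and has $\mathrm{poly}(k,m,\lambda,1/\epsilon)+O(k\log\log n)$ bits.

*Proof:* Fix a labeling rule. Apart from rounds that do nothing, Algorithm 2 has finitely many possible runs. By Theorem 1 one of them yields a summary, and exhaustive search finds it.

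Let $n_1$ be the size bound of Theorem 1 at accuracy $\epsilon'$. The function $F_{H_i}$ is determined by the normalized edge weights and the terminal weights $z_t$. We round these as follows.

- Discard the normalized weights below $\epsilon'/n_1^2$.
- Round the remaining ones within $e^{\pm\epsilon'/n_1}$.
- Round each $z_t$ upward by a factor of at most $e^{\epsilon'/k}$.

Up to a factor independent of $S$, each operation changes $Z(H_i-S)$ by a factor within $e^{\pm\epsilon'}$. The transmitted scene therefore reproduces $F_{G_i}$ within $e^{\pm7\epsilon'}$.

The edge weights take $O(n_1^2\log(\lambda n_1/\epsilon'))$ bits. Also
$$1\le z_t\le1/F_{H_i}(\{t\})\le e^{\epsilon'}(1+\lambda n),$$
so each $z_t$ takes $O(\log(k/\epsilon')+\log\log(\lambda n))$ bits.

Finally, replace the other clusters by their transmitted scenes one at a time. The proof of Lemma 1 bounds the total change of $\log\beta_{uv}$ by $14m\epsilon'\le\epsilon$. ∎

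This deterministic version limits communication only, since its local computation is exhaustive. If clusters may use private random bits, the whole algorithm runs in polynomial time. Step 1 then uses Appendix C, and Step 4 uses the approximation scheme of [6]. By (5) and Markov's inequality, the errors of the $m$ summaries sum to at most $m\epsilon'$ with probability at least $3/4$, up to an arbitrarily small implementation error. This is all that the proof needs.

## VI. Lower Bounds

We have not optimized the exponents in Theorem 1. The following examples show that its general form is necessary.

*Proposition 1:* Let $\epsilon\le1/6$.

(a) Any encoding that determines $F_G$ within $e^{\pm\epsilon}$ needs $\lfloor k^2/4\rfloor$ bits for some $G$, even when $\lambda=1$.

(b) For $k=2$, some scenes have no $\epsilon$-summary with fewer than $2\lfloor\sqrt\lambda\rfloor$ vertices.

(c) If vertex weights may not be raised, no bound independent of the graph size holds, even for $k=\lambda=1$.

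*Proof:* (a) Take any bipartite graph with unit weights on two fixed halves of $T$. The ratio $F_G(T\setminus\{a,b\})/F_G(T)$ is $2$ if $ab$ is an edge and $1$ otherwise. Since $e^{4\epsilon}<2$, the encoding determines the graph.

(b) Let $r=\lfloor\sqrt\lambda\rfloor$. Take a path with $2r$ vertices and edge weights $\lambda$, whose ends $a,b$ are the terminals. Let $Z_j$ be the partition function of such a path on $j$ vertices. The recursion $Z_j=Z_{j-1}+\lambda Z_{j-2}$ gives $Z_{2r}Z_{2r-2}-Z_{2r-1}^2=\lambda^{2r-1}$. Moreover,
$$Z_{2r-1}=\sum_{i\ge0}\binom{r+i}{2i+1}\lambda^{r-1-i}\le\lambda^{r-1/2}\sinh(r/\sqrt\lambda).$$
Therefore
$$\frac{F_G(\{a,b\})}{F_G(\{a\})F_G(\{b\})}\ge1+\frac1{\sinh^21}>e^{3\epsilon}.$$
Deleting any interior vertex makes this ratio equal to $1$, whatever the vertex weights.

(c) If the terminal $t$ is the center of a star with $j$ leaves, then $F(\{t\})=1/(1+j)$. A constant fraction of the leaves must be kept. ∎

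## VII. Conclusions

We have shown that the effect of any weighted matching problem on $k$ terminals is reproduced by a subproblem of size polynomial in $k$, $1/\epsilon$ and the largest edge weight. The communication needed for single-scan data association is thus governed by the number of shared events and by $\lambda$, up to the $\log\log n$ term. It remains small in dense scenes, where correlations extend too far for truncation by distance to help.

Three questions remain open. The first is the true exponent of $k$. The second is whether summaries can be constructed in deterministic polynomial time. The third is whether encodings more general than induced subgraphs can avoid the dependence on $\lambda$. That would give an approximate Schur complement for permanents and would cover perfect detection.

## VIII. Appendix

### A. Proof of Lemma 4

Fix $S$. A *step* is one pass through the loop of Algorithm 1.

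*One step.* Consider a step at a quiet vertex $x$, with its labels given. Write $R_u$ and $h_u$ for the values in $G-x$. Let $\rho$ be the factor by which the step multiplies $F(S)$. By (3),
$$\rho=\begin{cases}R_x&\text{for a miss},\\ R_xR_u&\text{for a light }u,\\ R_x\big(1+\eta_u(R_u-1)\big)&\text{for a heavy }u.\end{cases}$$
By Lemma 3, each factor lies in $[1-\delta,1+\delta]$. So $|\rho-1|\le3\delta$. Put
$$q=\sum_{\text{heavy}}\frac{\beta_{xu}}{\eta_u},\qquad \kappa=q-\sum_{\text{heavy}}\beta_{xu},$$
$$\nu=p_x(R_x-1)^2+\sum_{\text{light}}\beta_{xu}(R_xR_u-1)^2 .$$
The weights of the outcomes sum to $1+\kappa$. By (1), the weighted sum of the values of $\rho$ is $1+\kappa R_x$. Hence
$$|\mathbb E\rho-1|\le\kappa|R_x-1|\le q\Lambda\tau_0=\theta\delta^2q,\qquad \mathbb E(\rho-1)^2\le\nu+9\delta^2q.$$

For $s=\pm2\theta$, Taylor's theorem and $\theta\delta\le1/60$ give $\rho^s\le1+s(\rho-1)+2s^2(\rho-1)^2$. Therefore
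$$\mathbb E\rho^{\pm2\theta}\le e^c,\qquad c=\theta^2(8\nu+74\delta^2q). \tag{6}$$

*Summing over steps.* Let $\phi(R)=R+1/R-2$ on the interval $[1-2\delta,1+2\delta]$, and extend $\phi$ to the real line by its tangents at the endpoints. Then $\phi$ is convex and nonnegative, $\phi(1)=0$, and $|\phi'|\le8\delta$. On the interval, $\phi''\ge1$. By Lemma 3, at every vertex of every subscene containing $T$, the quantity
$$V=8\delta\Lambda h-\phi(R)$$
satisfies $0\le V\le8\delta\Lambda h$. A stopped walk is assigned $R=1$ and $h=V=0$.

Take one step of the walk from a vertex with values $R,h,V$, where $h\le\tau$. Let $R',h',V'$ be the new values. By (1), $\mathbb ER'=1/R$ and $\mathbb Eh'=h$.

Both $R$ and $1/R$ lie in the interval, and $\phi(1/R)=\phi(R)$. When $h'\le\tau$, the value $R'$ also lies in the interval. Expanding $\phi$ about $1/R$ gives
$$\mathbb E\phi(R')\ge\phi(R)+\tfrac12\mathbb E\big[(R'-1/R)^2;\,h'\le\tau\big].$$
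Since $R^2\le2$, it follows that
$$\mathbb EV'\le V-\tfrac14\mathbb E\big[(RR'-1)^2;\,h'\le\tau\big]. \tag{7}$$

Return to Algorithm 1. Let $V^+$ and $h^+$ be the values at the vertex of the next step, or zero if there is no next step. A light neighbor $u$ is drawn with probability at most $\beta_{xu}$. Apply (7) and (1), first at $u$ and then at $x$:
$$\mathbb EV^+\le\sum_{\text{light}}\beta_{xu}V_u\le V_x-\frac\nu4,\qquad \mathbb Eh^+\le\sum_{\text{light}}\beta_{xu}h_u\le h_x-\frac{\tau q}{16}.$$
The last inequality uses $1/\eta_u\le16h_u/\tau$ for heavy $u$.

Now sum from a step at $x$ to the end of the round. Conditionally on the past,
$$\mathbb E\sum\nu\le\frac{32\delta^2h_x}\tau,\qquad \mathbb E\sum q\le\frac{16h_x}\tau,\qquad \mathbb E\sum c\le\frac{1440\,\theta^2\delta^2h_x}\tau\le\frac12. \tag{8}$$

*Exponential moments.* Condition on a quiet starting vertex $v$. Let $Q=\sum_ic_i$ be the sum over the whole round, and let $a=1440\,\theta^2\delta^2h_v/\tau$.

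We use Khas'minskii's moment argument. Since
$$Q^j\le j!\sum_{i_1\le\dots\le i_j}c_{i_1}\cdots c_{i_j},$$
repeated conditioning with (8) gives $\mathbb EQ^j\le j!\,a\,2^{1-j}$ for $j\ge1$. Hence $\mathbb Ee^Q\le1+2a$.

Let $X=\log(F_{G'}(S)/F_G(S))$. By (6), $\mathbb Ee^{\pm2\theta X-Q}\le1$. The Cauchy–Schwarz inequality now gives
$$\mathbb Ee^{\pm\theta X}\le\sqrt{1+2a}\le1+a.$$
This also holds if $v$ is not quiet, since then $X=0$. Average over $v$, using Lemma 2(a) and $\delta^2/\tau=\Lambda^2\tau$. ∎

### B. Proof of Lemma 5

Couple the round with the walk from its starting vertex $v$. At each step, first toss an independent coin that interrupts the round with probability $\kappa/(1+\kappa)$. If it does not, follow the walk.

A miss then has probability $p_x/(1+\kappa)$, and a light neighbor $u$ has probability $\beta_{xu}/(1+\kappa)$, as in Algorithm 1. The remaining probability belongs to the heavy outcomes. We also call the round interrupted if the walk moves from $x$ to a heavy neighbor, or if the vertex $x$ tested in line 2 is not quiet.

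An uninterrupted round deletes every vertex of the walk. An interruption that is not caused by a coin requires $h>\tau_0/2$ at some point of the walk. By (1), $h$ is a nonnegative martingale until the walk meets $T$, so this has probability at most $2h_v/\tau_0$. By (8), the coins cause an interruption with probability at most $\mathbb E\sum q\le16h_v/\tau$. The total probability of interruption is at most $18h_v/\tau_0$.

At an interruption, the undeleted part of the trajectory is contained in a fresh walk in a subscene. By Lemma 2(c), its expected size is at most $2\sqrt{\lambda n}$. Averaging over $v$ with Lemma 2(a) and (b), the expected number of deleted vertices is at least
$$\frac1\Pi\Big(\frac n{1+\lambda}-\frac{36k\sqrt{\lambda n}}{\tau_0}\Big)\ge\frac1\Pi\Big(\frac n{2\lambda}-\frac n{4\lambda}\Big)=\frac n{4\lambda\Pi}.\qquad∎$$

### C. Implementation of Algorithm 2

We use the following result of Jerrum and Sinclair [6]. In a graph with edge weights at most $\lambda$, a random matching can be sampled within total variation distance $\gamma$ in time polynomial in the input length, $\lambda$ and $\log(1/\gamma)$. Every scene that arises in Algorithm 2 has such weights after normalization.

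Let $n$ be the size of the input graph. Sampling estimates $p$ and $\beta$ to any inverse polynomial additive accuracy, with exponentially small failure probability. It also simulates the walk, and so estimates $h$ in the same way.

We have $p_u\ge1/(1+\lambda n)$ and $\tau\ge\tau_0\ge n^{-1/2}$. These estimates therefore suffice to assign legal labels. Raising $z_u$ to $(1+s)z_u$ is a boost with $\eta_u=sp_u/(1+sp_u)$, where $p_u$ is taken in $G-x$. The estimates also suffice to choose a rational $s$, with $O(\log(\lambda n))$ bits, that puts $\eta_u$ in its allowed range. There are at most $n$ boosts, since each comes with a deletion, so all weights keep polynomial length.

Because $1/\eta_u\le16/\tau$, fresh samples then give each transition distribution within any inverse polynomial total variation distance.

Stop the algorithm after $200\lambda n^2$ rounds. By Markov's inequality, this cuts short the exact process with probability at most $1/50$. There are polynomially many steps in total. We can therefore couple the implementation, with failure probability at most $1/50$, to an exact run that uses the same labels whenever they are legal. The success probability is at least $3/4-2/50>2/3$. Both losses can be made inverse polynomially small. ∎
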